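\documentclass[a4paper,10pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\qc}{\mathrm{qc}}
\newcommand{\rc}{\mathrm{rc}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sD}{\mathsf{D}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Div}{div}

\title[Undecidability in elliptic optimal control]{On the limits of guaranteed a posteriori estimates: undecidability of quasiconvex hulls and of optimal control in the coefficients of elliptic systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For linear-quadratic elliptic optimal control problems, functional a posteriori estimates provide guaranteed, sharp and fully computable error bounds. We show that such bounds need not exist when the control also selects the coefficients of an elliptic system from a finite list. The reason is a new result on quasiconvexity: no algorithm decides membership in the quasiconvex hull, or in the rank-one convex hull, of a finite set of rational $24\times2$ matrices, and no algorithm approximates these hulls in the Hausdorff distance. We deduce that it is undecidable whether the optimal cost of a planar tracking problem with $25$ state components vanishes. Membership in a G-closure is undecidable for planar systems with $26$ components and for the scalar equation in dimension $26$. Finally, we construct a single planar problem with rational data, many state components and an additional scalar control, for which no algorithm finds a generalized optimal state to within a prescribed tolerance.
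\end{abstract}

\maketitle

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

In the optimal control of elliptic equations, the control may act as a source or it may select the material. The first case leads to the convex problems treated by Lions \cite{Lions} and Tr\"oltzsch \cite{Troeltzsch}. The second case is optimal design. Here minimizers may fail to exist \cite{Murat}, and the relaxed problem is posed over the G-closure, i.e., the set of all composites of the given materials. We refer to the books by Allaire \cite{Allaire}, Milton \cite{MiltonBook} and Tartar \cite{TartarBook}.

For source controls, the quality of a numerical solution can be certified by the functional a posteriori estimates of Repin \cite{Repin}. Majorants for the cost were obtained by Gaevskaya, Hoppe and Repin \cite{GHR}. Wolfmayr \cite{Wolfmayr} added minorants and showed that the difference of the two bounds controls the error in the state and the control. This error bound is guaranteed, fully computable and sharp. It is natural to ask for the same when the coefficient belongs to the control. Lower bounds for related nonconvex problems are being developed, see, e.g., \cite{PokotyloManns}.

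The obstacle is the G-closure. It is known explicitly in particular cases, see \cite{MiltonBook, MiltonOpen} and the recent work \cite{Bogdan}. In general, its description is tied to Morrey's quasiconvexity, and the basic object is the quasiconvex hull of a finite set of matrices, see \cite{MuellerNotes}. Positive results on this hull concern small or special matrices. Matou\v{s}ek and Plech\'a\v{c} \cite{MP} gave an algorithm for separately convex hulls, which by a theorem of M\"uller \cite{MuellerDiag} covers diagonal $2\times2$ matrices. Faraco and Sz\'ekelyhidi \cite{FS} found a four-point criterion for compactness of approximate solutions of $2\times 2$ inclusions. On the negative side, \v{S}ver\'ak \cite{Sverak} separated quasiconvexity from rank-one convexity, and Kristensen \cite{Kristensen} proved that quasiconvexity is not a local condition. These results do not exclude an algorithm for the hull of a finite set, and to our knowledge its existence has been open.

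In this work, we prove that there is no such algorithm. For finite sets of rational $24\times2$ matrices of norm at most $3$, one cannot even distinguish the case that the origin lies in the rank-one convex hull from the case that it has distance at least $1/3$ from the quasiconvex hull. The proof shows that the largest subset of a polytope which is invariant under finitely many affine maps is an affine section of the hull of a finite set.

Three consequences follow. First, for a planar tracking problem with $25$ state components, it is undecidable whether the trivial minorant $0$ is the optimal cost. Second, there is one planar design problem, with many state components and one additional scalar control, which admits no guaranteed, sharp and fully computable error majorant of any form. Third, the G-closure problem is undecidable, both for planar systems with $26$ components and for the scalar equation in dimension $26$. We make no claim about the scalar equation or linear elasticity in two or three dimensions.

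Several ingredients are borrowed. The construction glues together copies of the four-point configuration studied in \cite{AumannHart, TartarSep}; see \cite{RT} for its quantitative theory. Products of convex functions as barriers, and martingales with separately moving components, go back to \cite{TartarSep} and \cite{AumannHart}. Lemma~\ref{lem:average} is an averaged variant of the estimates for Haar projections in \cite{MuellerDiag, LMM}. Encoding words by matrices is classical \cite{Paterson, BC}, and so are minimization problems without computable minimizers \cite{Specker}. The passage from wells to linear materials by means of an extra field is explained in \cite[Section~2]{MiltonOpen}.

Section~\ref{sec:problem} introduces the control problem and the hulls. In Section~\ref{sec:outer}, we bound quasiconvex hulls from outside by means of martingales. Section~\ref{sec:construction} contains the main construction, and Section~\ref{sec:undecidable} the undecidability of the hulls. The consequences for a posteriori estimates and for G-closures are derived in Sections~\ref{sec:apost} and~\ref{sec:G}. Conclusions are given in Section~\ref{sec:conclusions}.

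%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The Optimal Control Problem with Control in the Coefficients}
\label{sec:problem}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Let $\Omega=(0,1)^2$ and $V=H^1_0(\Omega;\R^m)$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2$, $|\cdot|$ for the Euclidean norm of vectors and matrices, and $\T^d=\R^d/\mathbb{Z}^d$. A \emph{material} is a symmetric positive definite linear map on $\R^{m\times d}$, where $d=2$ except in Section~\ref{sec:G}. Given a finite set $\mathcal K$ of materials, a \emph{design} is a measurable map $\nu:\Omega\to\mathcal K$. We minimize
\begin{align}
\label{eq:cost}
 \mathcal J(\nu,v):=\frac12\|y-y_d\|^2+\frac\lambda2\|v\|^2
\end{align}
over all designs $\nu$ and all $v\in U_{\text{ad}}$, where $y\in V$ solves
\begin{align}
\label{eq:state}
 -\Div(\nu\nabla y)=f+v\qquad\text{in }\Omega .
\end{align}
Here $\lambda>0$, and $U_{\text{ad}}\subset L^2(\Omega;\R^m)$ is given by box constraints which admit $v=0$. The infimum is denoted by $\mathcal J^*$. Matrices, materials, affine maps and polytopes are called rational if their entries, coefficients or vertices are rational. The word algorithm refers to Turing machines.

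\subsection*{Estimates for a fixed design}
Let $\underline\nu$ be the smallest eigenvalue of the materials and $C_F$ the Friedrichs constant. For all $\eta\in V$ and all $\boldsymbol\tau$ with rows in $H(\Div,\Omega)$, one has
\begin{align}
\label{eq:repin}
 \|\nabla(y-\eta)\|\le\frac1{\underline\nu}\big(\|\boldsymbol\tau-\nu\nabla\eta\|+C_F\|f+v+\Div\boldsymbol\tau\|\big),
\end{align}
see \cite{Repin}. For a fixed scalar coefficient, this leads to the majorant $\mathcal J^\oplus$ and the minorant $\mathcal J^\ominus$ of \cite{GHR, Wolfmayr}. Their difference bounds the squared error in the state and the control, and its infimum is zero. In particular, minimizing it produces approximations of any prescribed accuracy. We will see that this property can be lost when $\nu$ varies.

\subsection*{Quasiconvex hulls}
A continuous function $h:\R^{k\times2}\to\R$ is \emph{quasiconvex} if $h(F)\le\int_\Omega h(F+\nabla\varphi)$ for all $F$ and all $\varphi\in C_c^\infty(\Omega;\R^k)$. It is \emph{rank-one convex} if it is convex on every line whose direction has rank one. The quasiconvex hull $K^{\qc}$ of a compact set $K$ consists of all $F$ with $h(F)\le\max_Kh$ for every quasiconvex $h$. The rank-one convex hull $K^{\rc}$ is defined in the same way, and
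\[
 K\subset K^{\rc}\subset K^{\qc}\subset\conv K .
\]
The set $K$ is called quasiconvex if $K^{\qc}=K$. Both hulls commute with translations and with left multiplication by invertible matrices. Let
\begin{align}
\label{eq:QK}
 Q_K(F):=\inf_{\varphi\in H^1(\T^2;\R^k)}\|\dist(F+\nabla\varphi,K)\|^2 .
\end{align}
We use the following standard facts, see \cite{Dacorogna, MuellerNotes}. The infimum is unchanged if it is taken over $C_c^\infty(\Omega;\R^k)$. The function $Q_K$ is quasiconvex, and $K^{\qc}=\{Q_K=0\}$. On every square, $u\mapsto\int Q_K(\nabla u)$ is sequentially weakly lower semicontinuous in $H^1$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{An Outer Bound for Quasiconvex Hulls}
\label{sec:outer}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Let $r,n\ge1$ and $k=2r+2n$. We work in the subspace $\mathbb X\subset\R^{k\times2}$ of the matrices
\[
 X=(a,b,\alpha,\beta):=\begin{pmatrix}a&0\\0&b\\ \alpha&\beta\end{pmatrix},
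 \qquad a,b\in\R^r,\quad\alpha,\beta\in\R^{2n}.
\]
We call $(a,b)$ the \emph{base} and $(\alpha,\beta)$ the \emph{data} of $X$. In this section, $K\subset\mathbb X$ is any nonempty finite set.

Consider an $\mathbb X$-valued martingale $X_0,\dots,X_J$ with deterministic $X_0$, on a finite probability space with filtration $(\mathcal F_j)$. We call it \emph{admissible} if, conditionally on $\mathcal F_j$, the increment $X_{j+1}-X_j=(\Delta a,\Delta b,\Delta\alpha,\Delta\beta)$ satisfies
\begin{align}
\label{eq:admissible}
 \Delta a\text{ and }\Delta b\text{ are independent},\qquad
 \E[\Delta a\otimes\Delta\beta]=0,\qquad \E[\Delta b\otimes\Delta\alpha]=0 .
\end{align}
Then $a_j\otimes\beta_j$ and $b_j\otimes\alpha_j$ are martingales as well. Define
\[
 g(X):=\inf\big(\E\dist^2(X_J,K)\big)^{1/2},\qquad H:=\{X\in\mathbb X: g(X)=0\},
\]
where the infimum runs over all admissible martingales, of any length, with $X_0=X$.

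Translates of admissible martingales are admissible, so $g$ is $1$-Lipschitz. Jensen's inequality gives $g\ge\dist(\cdot,\conv K)$. Hence $H$ is a compact subset of $\conv K$. Every martingale step which changes only the data satisfies (\ref{eq:admissible}). Therefore the fibres
\[
 H(a,b):=\{(\alpha,\beta):(a,b,\alpha,\beta)\in H\}
\]
are convex.

Our aim is to show $K^{\qc}\subset H$. For $l\ge0$, let $\sA_l$ average a function on $\T^2$ with respect to $x_1$ over the dyadic intervals of length $2^{-l}$, and let $\sB_l$ do the same with respect to $x_2$. All these operators are commuting orthogonal projections in $L^2(\T^2)$.

\begin{lemma}
\label{lem:average}
For every scalar or vector valued $u\in H^1(\T^2)$ and every integer $L\ge0$,
\[
 \sum_{l\ge0}\int_{\T^2}\big\|\sA_{l+L}(I-\sB_l)\,[\partial_1u(\cdot+s)]\big\|^2\,ds
 \le 8\cdot2^L\,\|\partial_1u\|\,\|\partial_2u\| .
\]
\end{lemma}
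\begin{proof}
Let $w_\kappa(x)=e^{2\pi i\kappa\cdot x}$ for $\kappa\in\mathbb Z^2$. For a bounded operator $\mathsf T$, orthogonality in $s$ gives
\[
 \int_{\T^2}\|\mathsf T[\partial_1u(\cdot+s)]\|^2\,ds=4\pi^2\sum_\kappa\kappa_1^2\,|\hat u(\kappa)|^2\,\|\mathsf Tw_\kappa\|^2 .
\]
For $\mathsf T=\sA_{l+L}(I-\sB_l)$, the last norm factorizes. Direct integration in $x_1$ and the Poincar\'e inequality in $x_2$ yield
\[
 \kappa_1^2\|\mathsf Tw_\kappa\|^2\le\min\{\kappa_1^2,4^{l+L}\}\,\min\{1,4^{1-l}\kappa_2^2\}
 \le2^{L+1}|\kappa_2|\,\min\{2^{-l-L}\kappa_1^2,\,2^{l+L}\}.
\]
The sum of the last minimum over $l$ is at most $4|\kappa_1|$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{proposition}
\label{prop:outer}
We have $K^{\qc}\subset H$.
\end{proposition}
\begin{proof}
Let $X\in K^{\qc}\subset\mathbb X$ and $0<\varepsilon\le1$. Choose $\varphi\in H^1(\T^2;\R^k)$ with $\|\dist(X+\nabla\varphi,K)\|\le\varepsilon$, and write $\varphi=(\varphi^a,\varphi^b,\psi)$ according to the three blocks of rows. Since $K\subset\mathbb X$, we have
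\[
 \|\partial_2\varphi^a\|\le\varepsilon,\qquad\|\partial_1\varphi^b\|\le\varepsilon,\qquad\|\nabla\varphi\|\le C,
\]
where $C$ denotes constants depending only on $K$. The projection of $X+\nabla\varphi$ onto $\mathbb X$ is
\[
 w:=X+(\partial_1\varphi^a,\partial_2\varphi^b,\partial_1\psi,\partial_2\psi),
\]
and $\|\dist(w,K)\|\le\varepsilon$.

Fix $L\ge1$ and an offset $o\in\{1,\dots,L\}$. Put $l_0=0$ and $l_j=o+(j-1)L$ for $j\ge1$. Let $\mathcal F_j$ be generated by the dyadic squares of side $2^{-l_j}$, and let $\sD_j=\sA_{l_{j+1}}\sB_{l_{j+1}}-\sA_{l_j}\sB_{l_j}$. Define $X_0=X$ and
\[
 X_{j+1}-X_j:=\big(\sB_{l_j}\sD_j\partial_1\varphi^a,\ \sA_{l_j}\sD_j\partial_2\varphi^b,\
 (I-\sA_{l_j})\sD_j\partial_1\psi,\ (I-\sB_{l_j})\sD_j\partial_2\psi\big).
\]
These increments lie in the range of $\sD_j$, so they define a martingale. On each square of $\mathcal F_j$, the function $\Delta a$ depends only on $x_1$, and $\Delta b$ only on $x_2$. Moreover, $\Delta\alpha$ has mean zero on each horizontal segment crossing the square, and $\Delta\beta$ on each vertical one. Thus (\ref{eq:admissible}) holds.

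The projections $\sD_j$ are mutually orthogonal, and $w=X+\sum_j\sD_jw$. Hence
\[
 \lim_{J\to\infty}\|w-X_J\|^2=\sum_j\|(I-\sB_{l_j})\sD_j\partial_1\varphi^a\|^2+\sum_j\|\sA_{l_j}\sD_j\partial_1\psi\|^2+\dots,
\]
where the dots stand for the two analogous sums with the variables exchanged. Since $l_{j+1}\le l_j+L$, the terms of the first sum are at most $\|\sA_{l_j+L}(I-\sB_{l_j})\partial_1\varphi^a\|^2$. The terms of the second sum are at most $\|\sA_{l_j}(I-\sB_{l_j})\partial_1\psi\|^2$, and the one with $j=0$ vanishes by periodicity.

Now replace $\varphi$ by $\varphi(\cdot+s)$ and average over $s$ and $o$. Every level $l\ge1$ occurs for exactly one offset. Lemma~\ref{lem:average}, with the parameters $L$ and $0$, bounds the averages of the two sums by $C2^L\varepsilon$ and $C/L$. The other two sums are treated in the same way. A suitable choice of $s$ and $o$ therefore gives
\[
 g(X)\le\varepsilon+C\,(2^L\varepsilon+1/L)^{1/2}.
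\]
We let first $\varepsilon\to0$ and then $L\to\infty$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Invariant Sets as Sections of Quasiconvex Hulls}
\label{sec:construction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Let $M_1,\dots,M_r:\R^n\to\R^n$ be rational affine maps, and let $\Pi\subset\R^n$ be a nonempty, bounded, rational convex polytope. The largest subset of $\Pi$ which is invariant under all $M_i$ is
\[
 \Pi_\infty:=\{\xi\in\R^n: M_{i_j}\cdots M_{i_1}\xi\in\Pi\ \text{ for all }j\ge0\text{ and all }i_1,\dots,i_j\}.
\]
We construct a finite set $K\subset\mathbb X$ whose hull has $\Pi_\infty$ as a section. The base forces a microstructure to run through all words $i_1\dots i_j$, while the data carry the corresponding images of $\xi$.

\subsection*{The base}
Let $e_1,\dots,e_r$ be the unit vectors of $\R^r$, and put
\[
 \Sigma:=\conv\{0,e_1,\dots,e_r\},\qquad c:=\frac{e_1+\dots+e_r}{r+1},\qquad\bar e_i:=2e_i-c .
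\]
The bases of the points of $K$ will form the set
\[
 K_0:=\{(0,0)\}\cup\bigcup_{i=1}^r\{(e_i,-e_i),\ (\bar e_i,e_i),\ (c,2e_i)\}.
\]
For $r=1$, this is a Tartar square. The following simplices are called \emph{cells}:
\[
 C^0=\Sigma\times\{0\},\quad C^1_i=\{e_i\}\times[-e_i,e_i],\quad
 C^2_i=[c,\bar e_i]\times\{e_i\},\quad C^3_i=\{c\}\times[0,2e_i].
\]
Each cell meets $K_0$ in exactly one point, which is a vertex. Every other vertex is the barycenter of the next cell in one of the $r$ loops
\[
 C^0\to C^1_i\to C^2_i\to C^3_i\to C^0 .
\]
We also need the simplex $\Gamma:=\{c\}\times\conv\{2e_1,\dots,2e_r\}$.

\subsection*{The data}
Write $\alpha=(\alpha',\alpha'')$ and $\beta=(\beta',\beta'')$ with components in $\R^n$, and consider the affine spaces
\begin{align*}
 L^1&:=\{(\alpha,\beta):\ \alpha=0,\ \beta'=0\},\\
 L^2_i&:=\{(\alpha,\beta):\ \beta''=M_i(\beta'/2)-2\beta',\ \alpha''=-\beta''\},\\
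 L^3&:=\{(\alpha,\beta):\ \alpha'=\alpha''=-\beta'\}.
\end{align*}
Their direction spaces are spanned by rational $2n\times2$ matrices of rank one. This is clear for $L^1$. For $L^2_i$, use directions of the forms $(-\beta,\beta)$ and $((\alpha',0),0)$. For $L^3$, use $(\alpha,-\alpha)$ and $(0,(0,\beta''))$.

For $\xi\in\Pi$ and $\zeta=M_i\xi-4\xi$, we have
\begin{align}
\label{eq:honest}
 (0,(0,-\zeta))\in L^1,\qquad((-\zeta,-\zeta),(2\xi,\zeta))\in L^2_i,\qquad((\zeta,\zeta),(-\zeta,2\zeta))\in L^3 .
\end{align}
Let $D^1\subset L^1$, $D^2_i\subset L^2_i$ and $D^3\subset L^3$ be the vertex sets of rational parallelotopes with rank-one edges, which are so large that they contain the respective points (\ref{eq:honest}) for all $\xi\in\Pi$ and all $i$. Let $R$ be a positive integer which bounds all $|\zeta|_\infty$. Let $D^0$ consist of the pairs $(\alpha,(\xi,0))$, where $\alpha$ is a vertex of the cube $\{|\alpha|_\infty\le(r+1)R\}$ and $\xi$ is a vertex of $\Pi$. Finally, define
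\begin{align}
\label{eq:K}
 K:=\big(\{(0,0)\}\times D^0\big)\cup\bigcup_{i=1}^r\Big(\{(e_i,-e_i)\}\times D^1\,\cup\,\{(\bar e_i,e_i)\}\times D^2_i\,\cup\,\{(c,2e_i)\}\times D^3\Big).
\end{align}
This finite rational set can be computed from $M_1,\dots,M_r$ and $\Pi$. Let $S\supset K$ be the union of the $2r+2$ polytopes
\[
 \{(0,0)\}\times\conv D^0,\quad\{(e_i,-e_i)\}\times\conv D^1,\quad\{(\bar e_i,e_i)\}\times\conv D^2_i,\quad\Gamma\times\conv D^3,
\]
and put
\[
 X(\xi):=(c,0,0,(\xi,0)),\qquad\xi\in\R^n .
\]

\begin{lemma}
\label{lem:inner}
We have $S\subset K^{\rc}$, and $X(\xi)\in K^{\rc}$ for all $\xi\in\Pi_\infty$.
\end{lemma}
\begin{proof}
Let $h$ be rank-one convex with $h\le0$ on $K$. It is convex in each of the two columns separately, and along the edges of the parallelotopes. Hence $h\le0$ on $S$.

Suppose that $\Pi_\infty\neq\emptyset$. Let $s$ be the supremum of $h$ over the bounded set of all $(c,0,\alpha,(\xi,0))$ with $|\alpha|_\infty\le R$ and $\xi\in\Pi_\infty$. For such a point, and with $\zeta=M_i\xi-4\xi$ in the last three lines, we have
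\begin{align*}
 (c,0,\alpha,(\xi,0))&=\tfrac1{r+1}(0,0,(r+1)\alpha,(\xi,0))+\tfrac1{r+1}\textstyle\sum_i(e_i,0,0,(\xi,0)),\\
 (e_i,0,0,(\xi,0))&=\tfrac12(e_i,-e_i,0,(0,-\zeta))+\tfrac12(e_i,e_i,0,(2\xi,\zeta)),\\
 (e_i,e_i,0,(2\xi,\zeta))&=\tfrac12(\bar e_i,e_i,(-\zeta,-\zeta),(2\xi,\zeta))+\tfrac12(c,e_i,(\zeta,\zeta),(2\xi,\zeta)),\\
 (c,e_i,(\zeta,\zeta),(2\xi,\zeta))&=\tfrac12(c,2e_i,(\zeta,\zeta),(-\zeta,2\zeta))+\tfrac12(c,0,(\zeta,\zeta),(M_i\xi,0)).
\end{align*}
In each line, only one column varies, and the first point on the right lies in $S$. Since $M_i\xi\in\Pi_\infty$, we obtain $s\le\frac{r}{8(r+1)}s$. Thus $s\le0$.
\end{proof}

For the converse, we show that these splittings cannot be avoided. The points $(0,0)$, $(e_i,-e_i)$, $(\bar e_i,e_i)$ and the set $\Gamma$ are the faces of $\conv K_0$ on which $-\sum_ja_j$, $-b_i$, $a_i$ and $\sum_jb_j$, respectively, are maximal. Here and below, subscripts on $a$ and $b$ denote coordinates, except in the proof of Lemma~\ref{lem:exit}. Since $H\subset\conv K$, it follows that
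\begin{align}
\label{eq:terminal}
 \text{every point of $H$ with base in $K_0\cup\Gamma$ belongs to $S$.}
\end{align}
Let $W$ be the set of all $(a,b)\in\R^r\times[-1,2]^r$ which satisfy, for every $i$, the four alternatives
\begin{align}
 a=e_i\quad&\text{or}\quad b_i\ge0,\tag{W1}\\
 a=c\quad&\text{or}\quad b_i\le1,\tag{W2}\\
 a\in\Sigma\quad&\text{or}\quad b_1+\dots+b_r=1,\tag{W3}\\
 a\in[c,\bar e_i]\quad&\text{or}\quad b_i=0.\tag{W4}
\end{align}
By inspection, $K_0\subset W$. The next lemma describes a martingale just before and just after its base comes close to a given set.

\begin{lemma}
\label{lem:exit}
Let $N\subset\R^r\times\R^r$ be closed with $K_0\subset N$. Let $X=(a,b,\alpha,\beta)\in H$ and $0<\delta<\dist((a,b),N)$. Then there are $H$-valued random variables $X^-$ and $X^+$ such that
\begin{align}
\label{eq:moments}
 \E X^+=X,\qquad\E[a^+\otimes\beta^+]=a\otimes\beta,\qquad\E[b^+\otimes\alpha^+]=b\otimes\alpha,
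\end{align}
and such that, almost surely,
\begin{gather}
\label{eq:near}
 \dist((a^+,b^+),N)\le\delta\le\dist((a^-,b^-),N),\\
\label{eq:four}
 (a^-,b^-),\ (a^-,b^+),\ (a^+,b^-),\ (a^+,b^+)\in W .
\end{gather}
\end{lemma}
\begin{proof}
Take a sequence of admissible martingales which start at $X$, have length $J\ge1$, and satisfy $\E\dist^2(X_J,K)\to0$. All limits refer to this sequence. Let $\tau\ge1$ be the first time at which the base has distance at most $\delta$ from $N$. If there is no such time, put $\tau=J$. The probability of this event tends to zero, because $K_0\subset N$.

Conditionally on $\mathcal F_j$, the remaining martingale is admissible. Therefore
\[
 g(X_j)^2\le\E[\dist^2(X_J,K)\mid\mathcal F_j].
\]
It follows that $\E g(X_\tau)^2\to0$ and, by Doob's inequality, that $\max_jg(X_j)\to0$ in probability. Recall that $g\ge\dist(\cdot,\conv K)$. Hence the variables $|X_\tau|^2$ are uniformly integrable, and a subsequence of $(X_{\tau-1},X_\tau)$ converges in law to a pair $(X^-,X^+)$ with values in $H\times H$. Optional stopping gives (\ref{eq:moments}), and the definition of $\tau$ gives (\ref{eq:near}).

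Each of the alternatives has the form ``$a\in A$ or $b\in B$'' with closed convex sets $A$ and $B$. Put $p_j=\dist(a_j,A)$ and $q_j=\dist(b_j,B)$. By Jensen's inequality and the independence in (\ref{eq:admissible}), the sequence
\[
 p_0q_0,\quad p_0q_1,\quad p_1q_1,\quad p_1q_2,\quad\dots,\quad p_Jq_J
\]
is a nonnegative submartingale for the filtration $\mathcal F_0\subset\sigma(\mathcal F_0,b_1)\subset\mathcal F_1\subset\cdots$. The alternative holds on $K_0$, so $p_Jq_J\le C(\dist(X_J,K)+\dist^2(X_J,K))$. Thus $\E[p_Jq_J]\to0$, and the maximum of the sequence tends to zero in probability. The same is true with the roles of $a$ and $b$ exchanged. Hence all four pairs in (\ref{eq:four}) satisfy the alternative. Finally, $b^\pm\in[-1,2]^r$ since $H\subset\conv K$.
\end{proof}

\begin{lemma}
\label{lem:split}
Let $(a,b,\alpha,\beta)\in H$ have its base in a cell, with barycentric coordinates $\theta_v$ with respect to the vertices $v$. For all $v$ with $\theta_v>0$, there are $(\alpha_v,\beta_v)\in H(v)$ such that
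\[
 \sum_v\theta_v(\alpha_v,\beta_v)=(\alpha,\beta).
\]
Moreover, $\beta_v=\beta$ in the cells $C^0$ and $C^2_i$, and $\alpha_v=\alpha$ in the cells $C^1_i$ and $C^3_i$.
\end{lemma}
\begin{proof}
We may assume that the base is not a vertex. We apply Lemma~\ref{lem:exit} with $N=K_0\cup N'$, where $N'$ is given below. In each case, $N$ meets the cell exactly in its vertices. We claim that $(a^+,b^+)$ lies in the cell almost surely. To see this, we use (\ref{eq:four}), the identity $\E(a^+,b^+)=(a,b)$, and $(a^-,b^-)\notin N'$.

\emph{Cell $C^0$.} Let $N'=\{a\in\{e_1,\dots,e_r\}\}$. By (W1) for $(a^-,b^+)$, all coordinates of $b^+$ are nonnegative. Their means vanish, so $b^+=0$. Then (W3) gives $a^+\in\Sigma$.

\emph{Cell $C^1_i$.} Let $N'=\{b_1+\dots+b_r=1\}$. By (W3) for $(a^+,b^-)$, we have $a^+\in\Sigma$. Its mean is the vertex $e_i$, so $a^+=e_i$. Then (W1) gives $b_j^+\ge0$, and hence $b^+_j=0$, for $j\ne i$. By (W2), $-1\le b_i^+\le1$.

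\emph{Cell $C^2_i$.} Let $N'=\{a=c\}\cup\bigcup_{j\ne i}\{a=e_j\}$. By (W1) and (W2) for $(a^-,b^+)$, we have $b_j^+\ge0$ for $j\ne i$ and $b^+_i\le1$. The mean is $e_i$, so $b^+=e_i$. Then (W4) gives $a^+\in[c,\bar e_i]$.

\emph{Cell $C^3_i$.} Let $N'=\{b_i=0\}$. By (W4) for $(a^+,b^-)$, we have $a^+\in[c,\bar e_i]$. Its mean is $c$, so $a^+=c$. By (W1), all coordinates of $b^+$ are nonnegative. Hence $b_j^+=0$ for $j\ne i$, and $0\le b_i^+\le2$.

Now let $\delta\to0$. Since $H$ is compact, a subsequence of the variables $X^+$ converges in law. The limit, again denoted by $X^+$, takes values in $H$ and satisfies (\ref{eq:moments}). By (\ref{eq:near}), its base is almost surely a vertex of the cell, and the vertex $v$ must have probability $\theta_v$. Let $(\alpha_v,\beta_v)$ be the mean of the data conditional on this vertex. It lies in $H(v)$ by convexity.

In the cells $C^0$ and $C^2_i$, the indicator of the event that the base equals $v$ is an affine function of $a^+$, whose value at $a$ is $\theta_v$. Thus (\ref{eq:moments}) gives $\theta_v\beta_v=\theta_v\beta$. In the other cells, the indicator is an affine function of $b^+$, and we obtain $\alpha_v=\alpha$.
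\end{proof}

\begin{theorem}
\label{thm:main}
The finite rational set $K\subset\R^{(2r+2n)\times2}$ defined in (\ref{eq:K}) has the following properties.
\begin{itemize}
\item[(i)] For every $\xi\in\R^n$,
\[
 X(\xi)\in K^{\rc}\quad\Longleftrightarrow\quad X(\xi)\in K^{\qc}\quad\Longleftrightarrow\quad\xi\in\Pi_\infty .
\]
\item[(ii)] If $\Pi_\infty=\emptyset$, then $K^{\rc}=K^{\qc}=S$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Let $Y:=\{\beta':(\alpha,\beta)\in H(c,0)\}$. By Lemma~\ref{lem:inner} and Proposition~\ref{prop:outer}, it suffices to prove $Y\subset\Pi_\infty$. We show that $Y\subset\Pi$ and $M_iY\subset Y$ for all $i$. Let $(\alpha,\beta)\in H(c,0)$, $\xi=\beta'$ and $\zeta=M_i\xi-4\xi$. We apply Lemma~\ref{lem:split} along the $i$-th loop, and use (\ref{eq:terminal}) at the vertices in $K_0$.

In $C^0$, the vector $\beta$ is unchanged. The vertex $(0,0)$ shows that $\xi\in\Pi$. At the vertex $(e_i,0)$, we obtain data with $\beta'=\xi$.

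In $C^1_i$, the vector $\alpha$ is unchanged. The data at $(e_i,-e_i)$ lie in $L^1$, so they have $\alpha=0$ and $\beta'=0$. Hence the data at the other vertex $(e_i,e_i)$ have $\alpha=0$ and $\beta'=2\xi$.

In $C^2_i$, the vector $\beta$ is unchanged. The data at $(\bar e_i,e_i)$ lie in $L^2_i$, so they have $\beta''=\zeta$ and $\alpha''=-\zeta$. Hence the data at $(c,e_i)$ have $\alpha''=\zeta$ and $\beta'=2\xi$.

In $C^3_i$, the vector $\alpha$ is unchanged. The data at $(c,2e_i)$ lie in $L^3$, so they have $\beta'=-\zeta$. Hence the data at $(c,0)$ have $\beta'=4\xi+\zeta=M_i\xi$. This proves $M_i\xi\in Y$.

(ii) Let $H_0$ be the compact set of the bases of all points of $H$. By (\ref{eq:terminal}), Lemma~\ref{lem:inner} and Proposition~\ref{prop:outer}, it suffices to prove $H_0\subset K_0\cup\Gamma$.

Since $Y\subset\Pi_\infty=\emptyset$, we have $(c,0)\notin H_0$. By Lemma~\ref{lem:split}, the set $H_0$ meets $C^3_i$ only in its vertex from $K_0$. In particular, $(c,e_i)\notin H_0$. Going backwards through the loops, we obtain the same conclusion for $C^2_i$, for $C^1_i$ and finally for $C^0$. If $N$ denotes the union of $\Gamma$ and all cells, we thus have
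\begin{align}
\label{eq:collapse}
 H_0\cap N\subset K_0\cup\Gamma .
\end{align}
It remains to show that $H_0\subset N$.

We first describe $W\setminus N$. Let $O_i$ be the relative interior of the rectangle $\bar O_i=[c,e_i]\times[0,e_i]$, and let $(a,b)\in W$. If $b=0$, then $(a,b)\in C^0$. If $b=te_i$ with $t<0$, $t=1$ or $t>1$, then $(a,b)$ lies in $C_i^1$, $C_i^2$ or $C_i^3$, respectively. If $b=te_i$ with $0<t<1$, then $a\in\Sigma\cap[c,\bar e_i]=[c,e_i]$, and $(a,b)$ lies in $O_i$ or in a cell. Hence a point of $W\setminus N$ either lies in some $O_i$, or has at least two nonzero coordinates of $b$.

Suppose that $X\in H$ has its base outside $N$, and apply Lemma~\ref{lem:exit}. The rectangles $\bar O_i$ do not meet $K_0\cup\Gamma$. By (\ref{eq:collapse}), the compact sets $H_0\cap\bar O_i$ are disjoint from $N$. For small $\delta$, the point $(a^+,b^+)$ therefore lies in none of the $\bar O_i$.

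If $(a^-,b^-)$ were in $O_i$, then (W1), (W2) and (W4) for $(a^-,b^+)$ would give $b^+\in[0,e_i]$, while (W3) and (W4) for $(a^+,b^-)$ would give $a^+\in[c,e_i]$. This has just been excluded. So $b^-$ has two nonzero coordinates almost surely. Two different segments $[c,\bar e_i]$ meet only in $c$, and (W4) for $(a^+,b^-)$ yields $a^+=c$.

Letting $\delta\to0$, we find that the base of $X$ is the mean of a random point of $H_0\cap N\cap\{a=c\}$. By (\ref{eq:collapse}), this set is contained in the convex set $\Gamma$. Thus the base of $X$ lies in $\Gamma\subset N$, which is a contradiction.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Undecidability of the Hulls}
\label{sec:undecidable}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We need two results from computability theory. The first is the undecidability of Post's correspondence problem for five pairs, due to Neary \cite{Neary}: no algorithm decides, for given words $g_1,h_1,\dots,g_5,h_5$ over two letters, whether
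\[
 g_{i_1}\cdots g_{i_j}=h_{i_1}\cdots h_{i_j}
\]
holds for some nonempty sequence of indices. Since there are only five choices for $i_1$, the problem remains undecidable if we require $i_1=1$.

The second is the theorem of Davis, Putnam, Robinson and Matiyasevich \cite{Matiyasevich}: for every recursively enumerable set $P\subset\mathbb N_0^2$, there is a polynomial $D$ with integer coefficients such that $(p,q)\in P$ if and only if $D(p,q,\mathbf z)=0$ for some tuple $\mathbf z$ of nonnegative integers.

\begin{theorem}
\label{thm:undecidable}
\begin{itemize}
\item[(i)] No algorithm, given a finite set $K$ of rational $24\times2$ matrices of norm at most $3$, distinguishes between
\[
 0\in K^{\rc}\qquad\text{and}\qquad\dist(0,K^{\qc})\ge\tfrac13,
\]
even if one of the two is known to hold. In particular, membership in $K^{\qc}$ and in $K^{\rc}$ is undecidable, and no algorithm computes a finite rational set within Hausdorff distance $1/7$ of either hull.
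\item[(ii)] It is undecidable whether a union of $14$ rational convex polytopes in $\R^{24\times2}$ is quasiconvex.
\end{itemize}
\end{theorem}
\begin{proof}
Take an instance of Post's problem over the letters $1$ and $2$, with $i_1=1$. We read words as numerals in base $3$, which is an injective encoding. Appending $(g_i,h_i)$ to a pair of words acts on their values $(s,t)$ as an affine map with integer coefficients. Hence it acts on
\[
 \Xi(s,t):=(1,s,t,s^2,st,t^2)
\]
as an integer matrix. Let $M_i$, $1\le i\le5$, be this matrix divided by a positive integer which is so large that $M_i$ maps $[-1,1]^6$ into itself. Let $\xi_0\in[-1,1]^6$ be a positive rational multiple of the vector $\Xi$ of the pair $(g_1,h_1)$, and let $M_6$ be the constant map with value $\xi_0$. Let $\ell$ be the linear form with $\ell(\Xi(s,t))=(s-t)^2-1$, and put
\[
 \Pi:=\{\xi\in[-1,1]^6:\ell(\xi)\ge0\}.
\]
For integers $s$ and $t$, we have $\ell(\Xi(s,t))<0$ exactly if $s=t$. If the instance has no solution, then $\xi_0\in\Pi_\infty$. If it has a solution, then $\xi_0\notin\Pi_\infty$, and therefore $\Pi_\infty=\emptyset$ because of $M_6$.

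We apply Theorem~\ref{thm:main} with $r=n=6$. In the first case, $X(\xi_0)\in K^{\rc}\subset S^{\qc}$, while $X(\xi_0)\notin S$. In the second case, $S=K^{\qc}$ is quasiconvex. This proves (ii).

The base $(c,0)$ of $X(\xi_0)$ has distance $|c|=\sqrt6/7>1/3$ from $K_0\cup\Gamma$, and distance less than $\sqrt5$ from every point of $K_0$. We translate $K$ by $-X(\xi_0)$ and multiply the data rows by a small positive rational number. The resulting set has norm at most $3$, and (i) follows.
\end{proof}

Even a single hull can be very complicated. A set $Z\subset[0,1]$ is \emph{effectively closed} if it arises from $[0,1]$ by removing a recursively enumerable family of open intervals with rational endpoints.

\begin{theorem}
\label{thm:universal}
For every effectively closed set $Z\subset[0,1]$, there are an integer $k$, a finite rational set $K\subset\R^{k\times2}$ and rational matrices $F_0,F_1,F_2$ such that
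\[
 Z=\{t\in[0,1]:F_0+tF_1+t^2F_2\in K^{\qc}\}.
\]
The same identity holds with $K^{\rc}$.
\end{theorem}
\begin{proof}
Let $P$ consist of all $(p,q)\in\mathbb N_0^2$ with $q\ge1$ for which $\{t:|qt-p|<1\}$ is contained in one of the removed intervals. This set is recursively enumerable. Let $D$ be a corresponding polynomial, let $r$ be the number of its variables, and put
\[
 \pi_t(p,q,\mathbf z):=(qt-p)^2+D(p,q,\mathbf z)^2-1 .
\]
At a point of $\mathbb N_0^r$, this is negative exactly if $D=0$ and $|qt-p|<1$. Hence $t\in[0,1]$ belongs to $Z$ if and only if $\pi_t\ge0$ on $\mathbb N_0^r$.

We identify $\R^n$ with the coefficient space of the polynomials in $r$ variables whose degree is at most $\max\{2,2\deg D\}$. Let $M_i$ be the shift of the $i$-th variable by one, divided by a positive integer such that $M_i$ maps $[-1,1]^n$ into itself. Let $\Pi$ be the part of this cube where the constant coefficient is nonnegative. Let $\xi(t)$ be $\pi_t$ divided by a fixed positive integer such that $\xi(t)\in[-1,1]^n$ for all $t\in[0,1]$.

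The constant coefficient of $M_{i_j}\cdots M_{i_1}\xi(t)$ is a positive multiple of $\pi_t(e_{i_1}+\dots+e_{i_j})$. Thus $\xi(t)\in\Pi_\infty$ if and only if $t\in Z$. Since $X(\xi(t))$ is quadratic in $t$, Theorem~\ref{thm:main}(i) gives the assertion.
\end{proof}

\begin{remark}
\label{rem:fixed}
Let $Z=\{0\}\cup\{1/j:j\in\mathbb N\setminus P\}$, where $P$ is recursively enumerable but not recursive. We obtain one fixed finite set $K$ for which membership of rational matrices in $K^{\qc}$ is undecidable. This hull meets a parabolic arc in infinitely many isolated points. Hence it is not semialgebraic, and not definable in any o-minimal structure on the real field.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{A Posteriori Estimates for the Cost, the Control and the State}
\label{sec:apost}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We now turn finite sets of matrices into materials. Let $B_1,\dots,B_N:\R^l\to\R^{k\times2}$ be linear maps and $m=k+l$. For functions $(u,\omega)$ with values in $\R^k\times\R^l$, the positive definite quadratic forms
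\begin{align}
\label{eq:materials}
 |\nabla u-B_j\,\partial_1\omega|^2+|\nabla\omega|^2,\qquad j=1,\dots,N,
\end{align}
define a set $\mathcal K$ of materials. Let $\phi(x):=x_1(1-x_1)x_2(1-x_2)$.

\begin{proposition}
\label{prop:design}
Let $z\in\R^l$, $K_z:=\{B_1z,\dots,B_Nz\}$, $y_d=(0,\phi z)$ and $f=-\Delta y_d$. Then $y_d$ is an $L^2$-limit of solutions of (\ref{eq:state}) with $v=0$ if and only if $0\in K_z^{\qc}$.
\end{proposition}
\begin{proof}
For a design with material index $j(x)$ and for $w=(u,\omega)\in V$, put
\[
 \mathcal R(w):=(\nu\nabla w,\nabla w)-2(f,w)+\|\nabla y_d\|^2
 =\|\nabla u-B_{j(x)}\partial_1\omega\|^2+\|\nabla(\omega-\phi z)\|^2 .
\]
The state $y$ minimizes $\mathcal R$, and
\begin{align}
\label{eq:R}
 0\le\mathcal R(y)=(f,y_d-y),\qquad\underline\nu\,\|\nabla(w-y)\|^2\le\mathcal R(w)-\mathcal R(y)\le\mathcal R(w).
\end{align}

Let $0\in K_z^{\qc}$ and $\varepsilon>0$. Choose $\varphi\in C_c^\infty(\Omega;\R^k)$ with $\|\dist(\nabla\varphi,K_z)\|\le\varepsilon$, and extend it periodically. For an integer $p\ge1$, choose $j(x)$ measurably such that $B_{j(x)}z$ is a point of $K_z$ nearest to $\nabla\varphi(px)$. Put
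\[
 w(x):=\big(p^{-1}\partial_1\phi(x)\,\varphi(px),\ \phi(x)z\big).
\]
Then $w\in V$. As $p\to\infty$, we have $\|w-y_d\|=O(1/p)$ and $\mathcal R(w)^{1/2}\le\varepsilon+O(1/p)$. By (\ref{eq:R}), $y_d$ is a limit of states.

Conversely, let states $(u^p,\omega^p)$ converge to $y_d$ in $L^2$. They are bounded in $V$, so $u^p\rightharpoonup0$ in $H^1$. By (\ref{eq:R}), their values of $\mathcal R$ tend to zero. Hence $\partial_1\omega^p\to\partial_1\phi\,z$ and $\dist(\nabla u^p,\partial_1\phi\,K_z)\to0$ in $L^2$. On the square $(1/8,1/4)^2$, the function $\partial_1\phi$ has a positive lower bound. There, $\tilde u^p:=u^p/\partial_1\phi$ satisfies $\tilde u^p\rightharpoonup0$ in $H^1$ and $\dist(\nabla\tilde u^p,K_z)\to0$ in $L^2$. Weak lower semicontinuity gives $Q_{K_z}(0)=0$.
\end{proof}

\begin{theorem}
\label{thm:cost}
Let $m=25$, $y_d=(0,\dots,0,\phi)$ and $f=-\Delta y_d$. No algorithm decides, for a given finite set $\mathcal K$ of rational materials, whether the optimal value $\mathcal J^*$ of (\ref{eq:cost})--(\ref{eq:state}) is zero. This remains true if all materials lie in a prescribed neighborhood of the identity.
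\end{theorem}
\begin{proof}
Given $K=\{A_1,\dots,A_N\}\subset\R^{24\times2}$, take $l=1$, $z=1$ and $B_jz=\varepsilon A_j$ with a small rational $\varepsilon>0$. Along a sequence with $\mathcal J\to0$, we have $v\to0$. The state depends on $v$ with a Lipschitz constant independent of the design. Thus $\mathcal J^*=0$ if and only if $y_d$ is a limit of states with $v=0$. By Proposition~\ref{prop:design}, this means $0\in K^{\qc}$, and Theorem~\ref{thm:undecidable} applies.
\end{proof}

Theorem~\ref{thm:cost} concerns an exact question, and it does not exclude approximations of $\mathcal J^*$. For the optimal control and state, even approximation can be impossible. We add a scalar control $t$, put
\[
 y_t:=(0,\dots,0,\ \phi,\ t\phi,\ t^2\phi),
\]
and consider the problem
\begin{align}
\label{eq:Pt}
 \text{minimize}\quad\mathcal J(\nu,t):=\frac12\|y-y_t\|^2\quad\text{subject to}\quad-\Div(\nu\nabla y)=-\Delta y_t,\quad y\in V,
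\end{align}
over all designs $\nu$ and all $t\in[0,1]$. As usual in optimal design, we call $(y,t)$ a \emph{generalized optimal} state and control if it is the limit, in $L^2\times\R$, of the pairs belonging to a minimizing sequence. Let $Z^*$ be the set of generalized optimal values of $t$.

By an \emph{error majorant} we mean any function $\mathcal M^\oplus(t,\sigma)$ of a rational $t\in[0,1]$ and of further finite data $\sigma$, defined on a recursively enumerable set of such pairs. The data may consist of meshes, designs, discrete states, adjoint states, fluxes and parameters. The majorant is
\begin{itemize}
\item \emph{guaranteed} if $\dist(t,Z^*)\le\mathcal M^\oplus(t,\sigma)$ for all $(t,\sigma)$,
\item \emph{fully computable} if an algorithm evaluates it to any prescribed accuracy,
\item \emph{sharp} if its infimum is zero.
\end{itemize}

\begin{theorem}
\label{thm:error}
There are an integer $m$ and a finite set $\mathcal K$ of rational materials such that problem (\ref{eq:Pt}) has the optimal value zero and possesses generalized optimal solutions, and such that the following holds.
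\begin{itemize}
\item[(i)] No algorithm, given a rational $\varepsilon>0$, returns a rational $t$ with $\dist(t,Z^*)<\varepsilon$. Likewise, no algorithm returns a rational finite element function within $L^2$-distance $\varepsilon$ of some generalized optimal state.
\item[(ii)] There is no guaranteed, sharp and fully computable error majorant.
\end{itemize}
\end{theorem}
\begin{proof}
Let $P_0,P_1\subset\mathbb N$ be disjoint recursively enumerable sets which cannot be separated by a recursive set, see \cite{Rogers}. Put
\[
 Z:=\Big\{\sum_{j\ge1}2s_j3^{-j}:\ s_j\in\{0,1\},\ s_j=0\text{ for }j\in P_0,\ s_j=1\text{ for }j\in P_1\Big\}.
\]
This set is nonempty. It is effectively closed, since it is the intersection of a computable sequence of finite unions of closed rational intervals. Let $K=\{A_1,\dots,A_N\}$ and $F_0,F_1,F_2$ be given by Theorem~\ref{thm:universal}. In (\ref{eq:materials}), take $l=3$ and
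\[
 B_j(z_0,z_1,z_2):=z_0(A_j-F_0)-z_1F_1-z_2F_2 .
\]
By Proposition~\ref{prop:design} with $z=(1,t,t^2)$, we have $\inf_\nu\mathcal J(\nu,t)=0$ if and only if $t\in Z$. The cost is Lipschitz continuous in $t$, uniformly in $\nu$. Hence the optimal value is zero, $Z^*=Z$, and the generalized optimal states are the functions $y_t$ with $t\in Z$.

Suppose that, for every $j$, we can compute a rational $t$ with $\dist(t,Z)<3^{-j}/2$. The intervals of the $j$-th generation of the Cantor set have mutual distance at least $3^{-j}$. So the one nearest to $t$ contains a point of $Z$. Its digit $s_j$ is a computable function of $j$ which equals $0$ on $P_0$ and $1$ on $P_1$. This is impossible. The statement on states follows, since $t$ is $36$ times the integral of the second last component of $y_t$. This proves (i).

Given a majorant as in (ii) and $\varepsilon>0$, we could enumerate the pairs $(t,\sigma)$ and evaluate $\mathcal M^\oplus$ with error at most $\varepsilon/4$ until a value below $\varepsilon/2$ appears. The search terminates by sharpness, and then $\dist(t,Z^*)<\varepsilon$. This contradicts (i).
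\end{proof}

\begin{remark}
Two-sided estimates for the cost of problem (\ref{eq:Pt}) do exist. The minorant $0$ is exact, and (\ref{eq:repin}) gives a computable majorant. By density, its infimum over rational $t$, pixelwise constant designs and rational finite element functions is zero. What fails is the step from the cost gap to the error, which in \cite{Wolfmayr} rests on convexity. By Theorem~\ref{thm:error}(ii), there is no computable continuous increasing function $\rho$ with $\rho(0)=0$ such that $\dist(t,Z^*)\le\rho(\mathcal J(\nu,t))$ for all $\nu$ and $t$.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The G-Closure Problem}
\label{sec:G}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The effective tensor of a measurable periodic design $\nu:\T^d\to\mathcal K$ is defined by
\[
 F:\nu^{\mathrm{eff}}F:=\min_{\varphi\in H^1(\T^d;\R^m)}\int_{\T^d}(F+\nabla\varphi):\nu(F+\nabla\varphi)\,dx,\qquad F\in\R^{m\times d}.
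\]
The G-closure $G(\mathcal K)$ is the closure of the set of all effective tensors. It is compact.

\subsection*{The scalar equation}
Let $m=1$ and $d=k+2$, and split vectors as $p=(p',p'')\in\R^k\times\R^2$. For $A\in\R^{k\times2}$, define the conductivity $\sigma(A)$ by
\[
 p\cdot\sigma(A)p:=|p'|^2+|p''-A^Tp'|^2 .
\]

\begin{theorem}
\label{thm:scalar}
For every finite set $K\subset\R^{k\times2}$ and every $F\in\R^{k\times2}$,
\[
 \sigma(F)\in G(\sigma(K))\quad\Longleftrightarrow\quad F\in K^{\qc}.
\]
Consequently, in dimension $d=26$ it is undecidable whether the identity lies in the G-closure of a given finite set of rational conductivities. In some dimension, there is a fixed finite set of rational conductivities whose G-closure is not semialgebraic and has an undecidable membership problem.
\end{theorem}
\begin{proof}
Let $F\in K^{\qc}$ and $\varepsilon>0$. Choose $\varphi\in H^1(\T^2;\R^k)$ and a measurable $A:\T^2\to K$ with $\|F+\nabla\varphi-A\|\le\varepsilon$. The design $\sigma(A(x''))$ does not depend on $x'$, and by uniqueness neither do its correctors. Thus
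\[
 p\cdot\nu^{\mathrm{eff}}p=|p'|^2+\min_{\psi\in H^1(\T^2)}\|p''-A^Tp'+\nabla\psi\|^2 .
\]
The square root of the minimum differs by at most $\varepsilon|p'|$ from its value for $F+\nabla\varphi$ in place of $A$, which is $|p''-F^Tp'|$. Hence $\nu^{\mathrm{eff}}\to\sigma(F)$ as $\varepsilon\to0$.

Conversely, consider designs $\sigma(A(x))$ whose effective tensors converge to $\sigma(F)$. For a unit coordinate vector $e\in\R^k$, let $\varphi_e$ be the corrector for $p=(e,F^Te)$. Since $p\cdot\sigma(F)p=1$, we have
\[
 \|\nabla'\varphi_e\|^2+\|F^Te+\nabla''\varphi_e-A^T(e+\nabla'\varphi_e)\|^2=p\cdot\nu^{\mathrm{eff}}p-1\to0 .
\]
The vector $\varphi$ of these $k$ correctors therefore satisfies $\|F+\nabla''\varphi-A\|\to0$. Applying (\ref{eq:QK}) for almost every fixed $x'$, we obtain $Q_K(F)=0$.

The remaining statements follow from Theorem~\ref{thm:undecidable} and Remark~\ref{rem:fixed}.
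\end{proof}

\subsection*{Planar systems}
Let $d=2$. We write a material as a block matrix $(\nu_{ij})_{i,j=1,2}$ acting on the two columns of $F$, and put
\[
 \mathcal B(\nu):=\big(\nu_{11}^{-1},\ \nu_{21}\nu_{11}^{-1},\ \nu_{22}-\nu_{21}\nu_{11}^{-1}\nu_{12}\big).
\]
The map $\mathcal B$ is a bijection from the materials onto the triples whose first and last entries are symmetric positive definite. Both $\mathcal B$ and its inverse preserve rationality. Lamination with normal $(1,0)$ averages $\mathcal B$, and G-closures are stable under lamination. Hence $\mathcal B(G(\mathcal K))$ is convex, see \cite[Chapter~9]{MiltonBook} and \cite{Raitums}.

\begin{theorem}
\label{thm:planar}
Let $d=2$ and $m=26$. There is a rational material $\nu^\circ$ such that no algorithm decides, for a given finite set $\mathcal K$ of rational materials, whether $\nu^\circ\in G(\mathcal K)$.
\end{theorem}
\begin{proof}
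Let $K=\{A_j\}\subset\R^{24\times2}$ be finite and rational, with $|A_j|\le3$. Split $F\in\R^{26\times2}$ into a block $F_u$ of $24$ rows and two single rows $F_\omega$ and $F_s$. Define
\[
 F:\nu_jF=|F_u-F_{\omega1}A_j|^2+|F_\omega|^2+|F_s|^2,\qquad
 F:\mu F=|F_u|^2+|F_\omega|^2+|F_s-F_\omega|^2 .
\]
Let $E$ have the entry $E_{\omega1}=1$, and let $P$ have the entries $P_{\omega1}=P_{s1}=1$, all other entries being zero. Then $\mu P=E$. Let $e$ be the first column of $E$. If the second column of $F$ vanishes, then $\nu F=E$ holds exactly if the first entry of $\mathcal B(\nu)$ maps $e$ to the first column of $F$ and the second entry maps $e$ to zero.

Let $\mathcal Z$ be the space of all triples, with symmetric first and last entries, whose first two entries annihilate $e$. Fix a rational polytope $\mathcal P$ which is a neighborhood of $0$ in $\mathcal Z$, so small that $\mathcal B(\mu)+\mathcal P$ lies in the range of $\mathcal B$. The vertices of $\mathcal B(\mu)+\mathcal P$ correspond to rational materials $\mu_i$ with $\mu_iP=E$. Let $\mathcal K$ consist of all $\nu_j$ and $\mu_i$. For a small rational $\theta>0$, define $\nu^\circ$ and $E^\circ$ by
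\[
 \mathcal B(\nu^\circ)=\theta\,\mathcal B(I)+(1-\theta)\,\mathcal B(\mu),\qquad E^\circ=\theta E+(1-\theta)P .
\]
Then $\nu^\circ E^\circ=E$. We show that $\nu^\circ\in G(\mathcal K)$ if and only if $0\in K^{\qc}$, so that Theorem~\ref{thm:undecidable} applies.

Let $0\in K^{\qc}$. Using minimizing sequences of (\ref{eq:QK}) in the rows $F_u$, we find $\nu^*\in G(\{\nu_j\})$ with $E:\nu^*E\le1$. By Jensen's inequality, $F:\nu^*F\ge|F_\omega|^2\ge2E:F-1$ for all $F$. Thus $E$ minimizes $F:\nu^*F-2E:F$, which means $\nu^*E=E$. Hence $\mathcal B(I)-\mathcal B(\nu^*)\in\mathcal Z$. This difference is bounded independently of $K$, since the $\nu_j$ have uniform ellipticity bounds. We can therefore fix $\theta$, independently of $K$, such that
\[
 T:=\tfrac{\theta}{1-\theta}\big(\mathcal B(I)-\mathcal B(\nu^*)\big)\in\mathcal P .
\]
Then $\mathcal B(\nu^\circ)=\theta\mathcal B(\nu^*)+(1-\theta)(\mathcal B(\mu)+T)$, and $\nu^\circ\in G(\mathcal K)$ by convexity.

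Conversely, consider periodic designs whose effective tensors converge to $\nu^\circ$. Their minimizing fields $F=E^\circ+\nabla\varphi$ satisfy
\[
 \int_{\T^2}(F:\nu F-2E:F+1)\,dx\ \to\ E^\circ:\nu^\circ E^\circ-1=0 .
\]
In the material $\mu_i$, the integrand equals $(F-P):\mu_i(F-P)$. In the material $\nu_j$, it equals
\[
 |F_u-F_{\omega1}A_j|^2+|F_\omega-(1,0)|^2+|F_s|^2 .
\]
Hence the distance of $(F_u,F_s)$ from $K':=(K\times\{0\})\cup\{(0,(1,0))\}$ tends to zero in $L^2$, and the mean $(0,(1-\theta,0))$ lies in $(K')^{\qc}$. The quasiconvex function $Q_K(F_u)-Q_K(0)F_{s1}$ vanishes on $K'$ and has the value $\theta Q_K(0)$ at this mean. Thus $Q_K(0)=0$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions}
\label{sec:conclusions}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Finitely many rational matrices can force a microstructure to apply all compositions of given affine maps. As a result, quasiconvex and rank-one convex hulls of finite sets of $24\times2$ matrices can be neither decided nor approximated, and the G-closure problem has no general algorithmic solution. Guaranteed, sharp and fully computable error bounds, which exist for distributed controls, do not exist for all control problems in the coefficients of planar elliptic systems.

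We have not tried to minimize the number of components. It remains open whether the same phenomena occur for $3\times3$ matrices, in three-dimensional conductivity or elasticity, or with only two materials. Our arguments also leave open whether the quasiconvexity of a polynomial is decidable.

\begin{thebibliography}{99}

\bibitem{Allaire} G.~Allaire, \emph{Shape Optimization by the Homogenization Method}, Springer, 2002.

\bibitem{AumannHart} R.~J. Aumann and S.~Hart, \emph{Bi-convexity and bi-martingales}, Israel J. Math., 54 (1986), pp.~159--180.

\bibitem{BC} V.~D. Blondel and V.~Canterini, \emph{Undecidable problems for probabilistic automata of fixed dimension}, Theory Comput. Syst., 36 (2003), pp.~231--245.

\bibitem{Bogdan} P.~Bogdan, \emph{On fourteen problems in the theory of composites}, arXiv:2611.29402, 2026.

\bibitem{Dacorogna} B.~Dacorogna, \emph{Direct Methods in the Calculus of Variations}, 2nd ed., Springer, 2008.

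\bibitem{FS} D.~Faraco and L.~Sz\'ekelyhidi, \emph{Tartar's conjecture and localization of the quasiconvex hull in $\R^{2\times2}$}, Acta Math., 200 (2008), pp.~279--305.

\bibitem{GHR} A.~Gaevskaya, R.~H.~W. Hoppe, and S.~Repin, \emph{A posteriori estimates for cost functionals of optimal control problems}, in Numerical Mathematics and Advanced Applications, Springer, 2006, pp.~308--316.

\bibitem{Kristensen} J.~Kristensen, \emph{On the non-locality of quasiconvexity}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire, 16 (1999), pp.~1--13.

\bibitem{LMM} J.~Lee, P.~F.~X. M\"uller, and S.~M\"uller, \emph{Compensated compactness, separately convex functions and interpolatory estimates between Riesz transforms and Haar projections}, Comm. Partial Differential Equations, 36 (2011), pp.~547--601.

\bibitem{Lions} J.-L. Lions, \emph{Optimal Control of Systems Governed by Partial Differential Equations}, Springer, 1971.

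\bibitem{Matiyasevich} Yu.~V. Matiyasevich, \emph{Hilbert's Tenth Problem}, MIT Press, 1993.

\bibitem{MP} J.~Matou\v{s}ek and P.~Plech\'a\v{c}, \emph{On functional separately convex hulls}, Discrete Comput. Geom., 19 (1998), pp.~105--130.

\bibitem{MiltonBook} G.~W. Milton, \emph{The Theory of Composites}, Cambridge University Press, 2002.

\bibitem{MiltonOpen} G.~W. Milton, \emph{Some open problems in the theory of composites}, Philos. Trans. Roy. Soc. A, 379 (2021); arXiv:2008.03394.

\bibitem{MuellerDiag} S.~M\"uller, \emph{Rank-one convexity implies quasiconvexity on diagonal matrices}, Internat. Math. Res. Notices, 1999, pp.~1087--1095.

\bibitem{MuellerNotes} S.~M\"uller, \emph{Variational models for microstructure and phase transitions}, in Lecture Notes in Math. 1713, Springer, 1999, pp.~85--210.

\bibitem{Murat} F.~Murat, \emph{Contre-exemples pour divers probl\`emes o\`u le contr\^ole intervient dans les coefficients}, Ann. Mat. Pura Appl., 112 (1977), pp.~49--68.

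\bibitem{Neary} T.~Neary, \emph{Undecidability in binary tag systems and the Post correspondence problem for five pairs of words}, in STACS 2015, LIPIcs 30, pp.~649--661.

\bibitem{Paterson} M.~S. Paterson, \emph{Unsolvability in $3\times3$ matrices}, Stud. Appl. Math., 49 (1970), pp.~105--107.

\bibitem{PokotyloManns} M.~Pokotylo and P.~Manns, \emph{McCormick relaxations for PDE-constrained optimization on multi-dimensional domains}, arXiv:2609.08614, 2026.

\bibitem{Raitums} U.~Raitums, \emph{On the local representation of G-closure}, Arch. Ration. Mech. Anal., 158 (2001), pp.~213--234.

\bibitem{Repin} S.~Repin, \emph{A Posteriori Estimates for Partial Differential Equations}, de Gruyter, 2008.

\bibitem{Rogers} H.~Rogers, \emph{Theory of Recursive Functions and Effective Computability}, McGraw-Hill, 1967.

\bibitem{RT} A.~R\"uland and A.~Tribuzio, \emph{On the energy scaling behaviour of a singularly perturbed Tartar square}, Arch. Ration. Mech. Anal., 243 (2022), pp.~401--431.

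\bibitem{Specker} E.~Specker, \emph{Der Satz vom Maximum in der rekursiven Analysis}, in Constructivity in Mathematics, North-Holland, 1959, pp.~254--265.

\bibitem{Sverak} V.~\v{S}ver\'ak, \emph{Rank-one convexity does not imply quasiconvexity}, Proc. Roy. Soc. Edinburgh Sect. A, 120 (1992), pp.~185--189.

\bibitem{TartarSep} L.~Tartar, \emph{Some remarks on separately convex functions}, in Microstructure and Phase Transition, IMA Vol. Math. Appl. 54, Springer, 1993, pp.~191--204.

\bibitem{TartarBook} L.~Tartar, \emph{The General Theory of Homogenization}, Springer, 2009.

\bibitem{Troeltzsch} F.~Tr\"oltzsch, \emph{Optimal Control of Partial Differential Equations}, American Mathematical Society, 2010.

\bibitem{Wolfmayr} M.~Wolfmayr, \emph{A note on functional a posteriori estimates for elliptic optimal control problems}, arXiv preprint, June 2015.

\end{thebibliography}

\end{document}
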